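# Magic at a Price: The Exact Trade-off Between Natural Gradients and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent is fast because it ignores how a model is parametrized, and for the same reason it loses the inductive biases that parametrization provides. Could an approximate version, paired with the right architecture, keep both advantages? We determine the exact trade-off. Say that a method has speed $s$ if, given complete data, its update is guaranteed to remove a fraction $s$ of the loss. Natural gradient descent has speed $1$. We prove that a method of speed $s$ must observe a fraction $s$ of the entries of a matrix in order to complete it, whatever the architecture and even at rank one. This threshold is attained by plain gradient flow under a fixed, bijective parametrization. More generally, we compute the optimal completion error at every speed for every prior, and obtain corresponding laws for sparse regression and for the logistic loss. The matching constructions come from a characterization of all inductive biases that a parametrization with a given condition number can produce.

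## 1 Introduction

Under a suitable parametrization, Euclidean gradient descent (EGD) recovers low-rank matrices and sparse vectors with no regularizer (Gunasekar et al., 2017; Arora et al., 2019; Woodworth et al., 2020). Kerekes, Mészáros and Huszár (2021) showed that natural gradient descent (NGD) forfeits this ability. In matrix completion, its flow never moves an unobserved entry. They asked whether closer approximations of the natural gradient are desirable at all, and whether fast convergence must be traded against generalization.

Their argument relies on exact invariance, which no practical optimizer has. It leaves open an attractive possibility:

> *A roughly natural optimizer on a well-chosen architecture might keep most of the speed of NGD and all of the inductive bias of EGD.*

Ruling this out requires a bound over all architectures and preconditioners. Finding the true price requires, in addition, constructing the best architecture. We do both. For matrix completion the answer is:

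> *To be sure of removing a fraction $s$ of the loss per step, one must observe a fraction $s$ of the matrix.*

Our contributions are as follows.

- We find the smallest matrix completion error attainable at each speed, in every dimension and for every prior (Theorem 1). For sparse regression in dimension $D$ and small $s$, the threshold is $sD$ samples. Two-layer diagonal networks meet it up to logarithmic factors (Proposition 1).
- We find the optimal test loss at each speed for classification under the logistic loss on a finite input space (Theorem 2).
- We show that a single angle condition determines which learning rules a parametrization of given speed can implement (Theorem 3). A parametrization fixed before seeing the data, with no extra parameters, is as powerful as any data-dependent preconditioner with the same condition number.

The lower bounds are short. Most of the work goes into Theorem 3, which makes them exact.

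## 2 Background

### 2.1 Natural gradients and parametrization

We describe hypotheses by coordinates $w\in U\subseteq\mathbb R^D$ in which the population Fisher information is a constant multiple of the identity. Matrix entries are such coordinates, and so are regression coefficients under isotropic inputs. Up to a rescaling of time, natural gradient flow (NGF; Amari, 1998) on a training loss $\mathcal L$ is then $\dot w=-\nabla\mathcal L(w)$. We denote its direction by
$$n_{\mathcal L}=-\nabla\mathcal L/|\nabla\mathcal L|.$$

An architecture is a map $w=\varphi(\theta)$ with Jacobian $J$. Training $\theta$ with a preconditioner $M$ gives
$$\dot w=-K\nabla\mathcal L(w),\qquad K=JMJ^\top .$$
Euclidean gradient flow (EGF) has $M=I$, so that $K$ is the neural tangent kernel. NGF has $K=I$ whenever $J$ has rank $D$.

### 2.2 Speed

Let $K$ have condition number $\kappa$, and put
$$s=\frac{4\kappa}{(1+\kappa)^2},\qquad \tau=\sqrt{\frac{1-s}{s}} .$$
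With step size $\eta=2/(\lambda_{\min}(K)+\lambda_{\max}(K))$, the update $\Delta=-\eta Kg$ satisfies
$$|\Delta+g|^2\le(1-s)|g|^2\quad\text{for every }g. \tag{1}$$
With complete data the loss is $\frac12|w-w^*|^2$ and its gradient is $g=w-w^*$. So (1) says that the update removes a fraction $s$ of the loss, whatever the target. No step size guarantees more.

Inequality (1) also bounds the angle between $\Delta$ and $-g$ by $\arcsin\sqrt{1-s}$. Hence, on any loss,
$$\langle\dot w,n_{\mathcal L}(w)\rangle\ge\sqrt s\,|\dot w| . \tag{2}$$
This is the inequality of Kantorovich (1948).

**Definition.** A *trajectory* has speed $s$ if it is absolutely continuous, satisfies (2) almost everywhere, and stops if it reaches a critical point. A *method* has speed $s$ if all its trajectories do. A *parametrization* has speed $s$ if the condition number $\kappa$ of $JJ^\top$ satisfies $4\kappa/(1+\kappa)^2\ge s$ everywhere.

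A method may be randomized and may use the data and its own history in any way. EGF under a parametrization of speed $s$ is a very special method of speed $s$. Throughout, $0<s<1$.

## 3 Matrix Completion and Regression at a Given Speed

Let $\beta^*\in\mathbb R^D$ be drawn from any prior with finite second moment. Let $X$ be an independent random $N\times D$ matrix of rank $N$, where $2\le N<D$, with smallest singular value $\sigma$. We observe $X$ and $y=X\beta^*$, and minimize $\mathcal L(\beta)=\frac12|X\beta-y|^2$ starting from $\beta=0$. We assume $\mathbb E\,|y|^2/\sigma^2<\infty$.

Write $\Pi$ for the orthogonal projection onto $\ker X$, and set
$$\mu=\Pi\,\mathbb E[\beta^*\mid X,y],\qquad \mathrm{MMSE}=\mathbb E|\Pi\beta^*-\mu|^2 .$$
The second quantity is the error of the best unrestricted estimator. In matrix completion, $\beta$ lists the $D$ entries and $X$ selects $N$ of them, so $XX^\top=I$.

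**Theorem 1.**

(a) *Every method of speed $s$ satisfies $|\Pi\beta_t|\le\tau|y|/\sigma$ at all times. Wherever it is stopped,*
$$\mathbb E|\beta_t-\beta^*|^2\ \ge\ \mathrm{MMSE}+\mathbb E\big(|\mu|-\tau|y|/\sigma\big)_+^2 .$$
*If $XX^\top=I$, the same holds for every discrete method $\beta\leftarrow\beta+\eta\Delta$ in which $0<\eta\le1$ and $\Delta$ satisfies the inequality in (1) for $g=\nabla\mathcal L(\beta)$.*

(b) *For every $\varepsilon>0$ there is a smooth diffeomorphism $\varphi$ of $\mathbb R^D$, of speed $s$ and independent of the data, under which EGF converges and*
$$\mathbb E|\beta_\infty-\beta^*|^2\ \le\ \mathrm{MMSE}+\mathbb E\big(|\mu|-\tau|X^+y|\big)_+^2+\varepsilon .$$

*In matrix completion the bounds coincide, so the optimal error at speed $s$ is exactly*
$$\mathrm{MMSE}+\mathbb E\big(|\mu|-\tau|y|\big)_+^2 .$$

*Proof sketch.* By (2), each unit of progress along the gradient buys at most $\tau$ units of motion in the unobserved directions. The best use of this budget is to move straight towards $\mu$. Theorem 3 provides a fixed parametrization that does so. See Appendix B.2.

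**Corollary 1.** *Suppose a uniformly random set of $N=pD$ entries of a matrix is observed.*

(a) *For every target, every data-independent initialization $\beta_0$ and every method of speed $s$,*
$$\mathbb E|\beta_t-\beta^*|^2\ \ge\ \Big(\sqrt{1-p}-\sqrt{p(1-s)/s}\Big)_+^2\ \mathbb E|\beta_0-\beta^*|^2 .$$

(b) *Let $\beta^*$ be square, with unit Frobenius norm, fixed rank and Haar-distributed singular vectors. As $D\to\infty$ with $p$ and $s$ fixed, EGF from $0$ attains this bound under suitable parametrizations of speed $s$.*

*The factor in (a) vanishes if and only if $p\ge s$.*

For example, a natural gradient step computed to 10% relative error satisfies (1) with $s=0.99$, so it needs 99% of the entries. Conversely, a network of any depth that completes matrices from a small fraction $p$ of their entries must develop a tangent kernel with condition number at least about $4/p$.

*Remark (sparse regression).* Let $X$ be standard Gaussian and let the prior be supported on $k$-sparse unit vectors. If $N\ge2k$, then $\mathrm{MMSE}=0$. Suppose $N\to\infty$, $N/D\to0$ and $N/(sD)\to c\in(0,\infty)$. Then $|y|\sim\sqrt N$ and all singular values of $X$ are $\sim\sqrt D$. Both bounds in Theorem 1 therefore tend to $(1-\sqrt c)_+^2$, and the threshold is $N=sD$.

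The optimal parametrization is artificial, but a standard one comes close.

**Proposition 1.** *For each $k$ there are constants $C,C'$ with the following property. Let $X$ be standard Gaussian, let $\beta^*$ be a $k$-sparse unit vector, and let $0<a\le\frac12$. Run EGF on the diagonal network $\beta=u\odot v$ from $u=\sqrt{2a}\,\mathbf 1$, $v=0$. Along the trajectory, the tangent kernel has speed $s=a/(C\log(1/a))$. With probability at least $1-C'e^{-N/C'}$,*
$$|\beta_\infty-\beta^*|^2\le C'\log^2(1/s)\,\frac{sD+\log D}{N}.$$

The proof is in Appendix B.4.

## 4 Logistic Loss at a Given Speed

Consider $D\ge3$ equally likely inputs with labels $y\in\{\pm1\}^D$. A subset of size $N=pD$ is labelled, where $0<p<1$. The labels and the subset may have any joint distribution.

Write the logit at input $x$ as $2\log\tan(\pi/4+w_x)$, with $w\in U=(-\pi/4,\pi/4)^D$. In these coordinates the Fisher information is $(4/D)I$. The logistic loss at $x$ is $\ell(y_xw_x)$, where
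$$\ell(m)=-2\log\sin(\pi/4+m).$$
Training starts from zero logits. The test loss is the average loss over the unlabelled inputs.

**Theorem 2.** *Let $\chi=\min\{1,\tau\sqrt{p/(1-p)}\}$.*

(a) *Every method of speed $s$ has test loss at least $\ell(\pi\chi/4)$ at all times.*

(b) *Suppose some function of the training set recovers $y$ with probability $q$. For every $\varepsilon>0$ there is a diffeomorphism of $U$, of speed $s$, under which the test loss of EGF eventually stays below $\ell(\pi\chi/4)+\varepsilon$ with probability at least $q-\varepsilon$.*

The bound decreases from $\log2$ as $p$ grows, and reaches zero at $p=s$.

*Proof sketch.* At a given training loss, the gradient is shortest when all margins are equal. Equal margins therefore give the largest budget for moving the test logits. See Appendix B.3.

## 5 Inductive Biases of a Parametrization at a Given Speed

Let $U\ni0$ be open, and let $\mathcal L$ be a random real-analytic loss on $U$, regarded as a Borel random element of $C^\infty(U)$.

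Call two losses *equivalent* if their fields $n_{\mathcal L}$ agree near $0$. For instance, $\mathcal L$ and $2\mathcal L$ are equivalent, and they have the same orbits under every parametrization.

A *descent rule* is a Borel map $\mathcal L\mapsto\gamma_{\mathcal L}\in C^1([0,1],U)$, defined on a set of probability one, such that:

- $\gamma_{\mathcal L}(0)=0$;
- $\nabla\mathcal L\ne0$ along $\gamma_{\mathcal L}$;
- equivalent losses receive the same path.

The rule need not be continuous, and it need not minimize any regularizer.

**Theorem 3.** *Let $D\ge3$, and let a descent rule satisfy*
$$\langle\gamma_{\mathcal L}',\,n_{\mathcal L}(\gamma_{\mathcal L})\rangle>\sqrt s\,|\gamma_{\mathcal L}'|\quad\text{on }[0,1]. \tag{3}$$
*For every $\varepsilon>0$ there is a smooth diffeomorphism $\varphi$ of $U$ of speed $s$, equal to the identity near $0$ and outside a compact set, with the following property. With probability at least $1-\varepsilon$, the EGF trajectory $\theta_t$ of $\mathcal L\circ\varphi$ from $0$ satisfies*
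$$|\varphi(\theta_t)-\gamma_{\mathcal L}(\alpha(t))|\le\varepsilon\qquad(0\le t\le t_*)$$
*for some finite $t_*$ and some continuous nondecreasing map $\alpha$ of $[0,t_*]$ onto $[0,1]$.*

Every parametrization of speed $s$ obeys (2). So, apart from the case of equality, the angle condition is both necessary and sufficient.

*Proof sketch.* There are two obstacles. A parametrization cannot see the data, and it may not spend any conditioning on finding them out.

We first let the flow sort itself. After a short stretch of free motion, the position of an orbit reveals the direction of its gradient. Shallow funnels collect the different outcomes and carry them, separately, to the next measuring point. By analyticity, finitely many rounds determine the desired path to any accuracy. The funnels change the Jacobian by an arbitrarily small amount.

We then attach to each outlet a thin channel along the appropriate path. Inside it, $\varphi$ tilts the cross-sections until they are tangent to the level sets of the loss. Tilting by an angle $\vartheta$ gives kernel eigenvalues $1\pm\sin\vartheta$, hence speed $\cos^2\vartheta$. This is exactly what (3) allows. See Appendix B.1.

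## 6 Summary and Discussion

The failure of NGD to generalize persists far from exact invariance. A kernel with condition number $\kappa$ needs about $4D/\kappa$ observations when $\kappa$ is large, however simple the target. If that many observations identify the target, a fixed parametrization can recover it. In the models studied here, ill-conditioning is thus a requirement for implicit regularization, and we have computed how much is needed.

### 6.1 Other related work

**Generalization of NGD.** Wilson et al. (2017) suggested that faster optimizers may generalize worse. Kerekes et al. (2021) settled the endpoint $s=1$ for matrix completion. Wadia et al. (2021) analysed the information lost by whitening, and Amari et al. (2021) computed the risk of fixed preconditioners in linear regression. Woodworth et al. (2020) observed that the initialization scale of a diagonal network trades ease of optimization against generalization. Proposition 1 uses their description of the limit point. To our knowledge, no earlier result optimizes the trade-off over all architectures.

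**Length of descent curves.** Integrating an angle condition against a gradient inequality is a classical idea going back to Łojasiewicz (see Absil et al., 2005). Oymak and Soltanolkotabi (2019) and Gupta et al. (2021) bound path lengths in terms of condition numbers. Our lower bounds use this technique, keeping the sharp constant for the unobserved directions.

**What parametrizations can express.** Following Amid and Warmuth (2020), Li et al. (2022) showed that commuting parametrizations correspond to mirror flows, whose biases are convex Bregman projections. Chou et al. (2023) design parametrizations for prescribed regularizers, and Vega et al. (2026) treat time-warped mirror flows.

Abbe and Sandon (2020) and Abbe et al. (2021) showed that discrete gradient methods on specially built models can simulate general learning algorithms. We borrow their plan of first reading the data and then acting on them. Their models store the data in additional parameters and do not control conditioning. Theorem 3 adds no parameters and attains the smallest possible condition number, which is what an exact trade-off requires.

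### 6.2 Q&A

*Q: Can other metrics, or more layers, do better than a bijective parametrization?* Not at the same condition number. Both give methods satisfying (2), so they obey the lower bounds that a bijective parametrization already attains. Conversely, the diffeomorphism of Theorem 3 defines a metric $(JJ^\top)^{-1}$ on hypotheses. So the choice of metric can produce every bias that theorem describes, which addresses the last question of Kerekes et al. (2021).

*Q: Is the optimal parametrization practical?* No. It depends on the prior and has very fine structure, so EGD would need tiny steps to follow its flow. For a parametrization, speed measures the conditioning of the tangent kernel, which gives the local convergence rate of well-tuned EGD on complete data. It does not bound the running time of our construction. Whether an efficient architecture attains the exact constant remains open.

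*Q: What escapes the lower bounds?* They do not cover updates that violate both (1) and (2), as momentum, minibatch noise or overshooting steps may. They are vacuous when $K$ is singular, for instance under a hard rank constraint. Speed is also measured against the population Fisher, since the sample Fisher does not control unobserved directions. Finally, Theorem 2 concerns test loss, and correct signs can be obtained with very small logits.

## A Useful Lemmas

**Lemma 1 (budget).** *Along a trajectory of speed $s$, put $V=-\dot{\mathcal L}/|\nabla\mathcal L|$. Then $|\dot w|\le V/\sqrt s$. If $\Pi$ is an orthogonal projection with $\Pi\nabla\mathcal L\equiv0$, then $|\Pi\dot w|\le\tau V$.*

*Proof.* We have $V=\langle\dot w,n_{\mathcal L}\rangle$, so the first claim is (2). The second follows from $|\Pi\dot w|^2\le|\dot w|^2-V^2$. ∎

An *arc* is a smooth embedding $c:[0,T]\to\mathbb R^D$ with $|c'|=1$. Points of a thin tube around it are written uniquely as $c(t)+x$ with $x\perp c'(t)$. With $d=|x|$,
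$$\nabla d=\frac xd,\qquad\nabla t=\frac{c'}{1-\langle x,c''\rangle}.$$
A diffeomorphism is *supported* in a set if it is the identity outside a compact subset of that set. It then maps the set onto itself.

**Lemma 2 (groove).** *There are absolute constants $C_0,\delta_0>0$ with the following property. Let $c$ be an arc, $0<\delta\le\delta_0$ and $0<\lambda\le1$. Let $h:[0,T]\to(0,\infty)$ be smooth, with $|h'|\le\delta$ and with $\max h$ sufficiently small in terms of $c$ and $\delta$. For a straight segment, $\max h<T/2$ suffices. Put $\mathcal T=\{d\le(1+2\lambda)h(t)\}$.*

*There is a diffeomorphism $\Psi$, supported in the interior of $\mathcal T$, with $\|D\Psi-I\|\le C_0\delta$ and $|\Psi-\mathrm{id}|\le\max h$, such that the following holds. For every smooth loss with $|n_{\mathcal L}-c'(t)|\le\delta$ on $\mathcal T$, every EGF orbit of $\mathcal L\circ\Psi$ through the disc $\{t=0,\ d\le h(0)\}$ stays in $\mathcal T$, with $t$ increasing, until it reaches $t=T$.*

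*Proof.* Fix a smooth nonincreasing function $f$ with $f=1$ on $(-\infty,0]$, $f=0$ on $[3/2,\infty)$ and $f'(1)=-1$. Let $b:[0,T]\to[0,1]$ be smooth, zero near both ends, and equal to $1$ outside two end intervals of lengths $\lambda h(0)$ and $\lambda h(T)$. We can arrange $\lambda h|b'|\le3$. Define
$$u=\frac{d-h}{\lambda h},\qquad\psi=20\,\delta\lambda h\,b\,f(u),\qquad\Psi(\theta)=\theta+\psi\,c'(t).$$
The function $\psi$ is smooth because $f(u)=1$ near the arc. Its derivatives are
$$\partial_d\psi=20\delta\,bf'(u),\qquad\partial_t\psi=20\delta\big[\lambda h'bf+\lambda hb'f-bf'h'd/h\big].$$
Since $d/h\le3$ on $\mathcal T=\{u\le2\}$, both are $O(\delta)$, uniformly in $\lambda$. In a thin tube,
$$D\Psi-I=c'\,\nabla\psi^\top+\psi\,c''\,\nabla t^\top$$
therefore has norm at most $C_0\delta$. Taking $\delta_0$ small makes $\Psi$ a diffeomorphism.

After a change of time, the orbit solves $\dot\theta=D\Psi^\top v$ with $v=n_{\mathcal L}(\Psi(\theta))$. In a thin tube $|v-c'(t)|\le2\delta$, so $\frac12\le\dot t\le2$. Because $\nabla d$ is orthogonal to $c'$ and to $\nabla t$,
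$$\dot d=\langle\nabla d,v\rangle+\langle c',v\rangle\,\partial_d\psi\le2\delta+10\delta\,bf'(u).$$
Wherever $u\ge0$, it follows that
$$\lambda h\,\dot u=\dot d-(d/h)h'\dot t\le8\delta+10\delta\,bf'(u).$$
On each end interval, $\max(u,0)$ grows by at most $16\delta/(1-\delta)<\frac12$. Between them $b=1$, so $\dot u<0$ at $u=1$. An orbit starting with $u\le0$ thus keeps $u<3/2$. ∎

**Lemma 3 (tilt).** *Let $\nu$ be a smooth unit vector field along an arc $c$, with $\langle c',\nu\rangle\ge\sqrt{s_1}$ and with $\nu=c'$ near both ends. Let $0<s_2<s_1$. In every tube around $c$ there is supported a diffeomorphism $\Phi$ of speed $s_2$, as close to the identity as desired in the uniform norm, which fixes $c$ pointwise. On $c$ it satisfies*
$$D\Phi^\top\nu=\langle c',\nu\rangle\,c',\qquad\|D\Phi\|\le\sqrt2 .$$

*Proof.* Let $\vartheta(t)$ be the angle between $c'$ and $\nu$, and put
$$A(t)=\frac{\vartheta}{\sin\vartheta}\big(\nu c'^\top-c'\nu^\top\big).$$
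This matrix is smooth in $t$ and vanishes near the ends. The rotation $e^{A}$ turns $c'$ into $\nu$ within their common plane.

We use a standard logarithmic cutoff. For small $\rho$, choose a smooth $\zeta:[0,\infty)\to[0,1]$ with $\zeta=1$ near $0$, $\zeta=0$ on $[\rho/2,\infty)$ and $|d\,\zeta'(d)|\le\rho$. A slowly varying function of $\log d$ will do. Define
$$\Phi(c(t)+x)=c(t)+Rx,\qquad R=e^{\zeta(d)A(t)} .$$
It moves points by at most $\rho$. The terms of $D\Phi$ that come from differentiating $R$ are $O(d)+O(d|\zeta'|)$. Hence, uniformly,
$$D\Phi=J+O(\rho),\qquad J=c'c'^\top+R\,(I-c'c'^\top).$$

The matrix $J$ is the identity on the orthogonal complement of the plane of rotation. Within the plane, it sends $c'$ and a unit vector orthogonal to $c'$ to two unit vectors with inner product $\pm\sin(\zeta\vartheta)$. So the eigenvalues of $J^\top J$ are $1$ and $1\pm\sin(\zeta\vartheta)$, and its speed is $\cos^2(\zeta\vartheta)\ge s_1$.

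For small $\rho$, the map $\Phi$ is therefore a local diffeomorphism of speed $s_2$. It is the identity outside a compact set, so it is proper, and hence a diffeomorphism of $\mathbb R^D$. On $c$ we have $D\Phi=J$ and $R^\top\nu=c'$, which gives the last claim. ∎

We also use the Vitali–Besicovitch covering theorem (Mattila, 1995, Theorem 2.8). Let $m$ be a finite Borel measure on a Euclidean space. If each point of a set $A$ is the centre of arbitrarily small closed balls from a given family, then countably many disjoint balls of the family cover $m$-almost all of $A$. In particular, finitely many cover all but an arbitrarily small mass.

## B Proof of Theorems

### B.1 Proof of Theorem 3

We build $\varphi$ from finitely many pieces with disjoint supports.

**Step 1: uniform constants.** By Lusin's theorem, the rule is continuous on a compact set $\mathcal K$ of losses of probability at least $1-\varepsilon/3$. By compactness, (3) holds on $\mathcal K$ with $s$ replaced by some $s_1\in(s,1)$. Fix $s_2\in(s,s_1)$. Choose $\delta\in(0,1/100)$ so small that, with $\delta'=13\delta/\sqrt{s_1}$:

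- $1-\delta>\sqrt{s_1}$ and $\delta'\le\delta_0$;
- a Jacobian of speed $s_2$, multiplied by a matrix within $C_0\delta'$ of $I$, has speed $s$.

Apply the covering theorem to the law of $n_{\mathcal L}(0)$. After discarding probability $\varepsilon/3$, this direction lies in one of finitely many disjoint closed spherical caps of radius less than $\delta$. This divides the remaining losses into compact *classes*. Enlarge the caps slightly to disjoint open caps of radius at most $\delta$. Each spans an open convex cone $\Gamma$, whose axis we call $e$.

We may assume that every path in the class of $e$ begins with $\gamma_{\mathcal L}(t)=te$ on some common interval $[0,r]$. To arrange this, replace its velocity by $e$ on $[0,r]$, and interpolate between $e$ and $\gamma'_{\mathcal L}$ on $[r,2r]$. The path moves by $O(r)$. The function $v\mapsto\langle v,n\rangle-\sqrt{s_1}|v|$ is concave, so (3) with $s_1$ is preserved for small $r$.

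The loss decreases strictly along its path, so no path returns to $0$. By compactness, for every sufficiently small ball $B=B(0,r_0)$ and every loss in the class of $e$,
$$|n_{\mathcal L}-e|\le2\delta\ \text{ on }B,\qquad|\gamma_{\mathcal L}(t)|>3r_0\ \text{ for }t\ge r. \tag{4}$$
Step 4 needs $r_0$ to be small in terms of quantities already fixed, and we choose it so now. Define
$$\operatorname{dist}(\mathcal L,\mathcal L')=\|\gamma_{\mathcal L}-\gamma_{\mathcal L'}\|_\infty+\|n_{\mathcal L}\circ\gamma_{\mathcal L}-n_{\mathcal L'}\circ\gamma_{\mathcal L'}\|_\infty .$$
This function is continuous on each class. It vanishes on equivalent pairs, by analytic continuation along their common path.

Steps 2 and 3 treat one class at a time, inside $\Gamma\cap B$. Probabilities there are conditional on the class.

**Step 2: finitely many measurements suffice.** Let $t_0=r_0/4$ and $v_0=e$. Let $v_1,v_2,\dots$ run through a countable dense subset of a small cap around $e$, taking each value infinitely often. Put
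$$q_k=t_0\,(e-2^{-k}v_k).$$
Then $q_0=0$. If the cap is small, every increment $q_{k+1}-q_k=2^{-k-1}t_0(2v_k-v_{k+1})$ lies in $\Gamma$. Hence $q_k\in\Gamma\cap B$ for $k\ge1$.

Suppose $n_{\mathcal L}(q_k)=n_{\mathcal L'}(q_k)$ for all $k$. The difference $n_{\mathcal L}-n_{\mathcal L'}$ is analytic on $B$. On each line $t_0e+\mathbb Rv_k$ with $k\ge1$, its zeros accumulate at $t_0e$, so it vanishes on the whole chord. These chords are dense in an open set. The difference therefore vanishes on $B$, and the losses are equivalent.

The pairs with $\operatorname{dist}\ge r_0$ form a compact set, and each is distinguished at some $q_k$. So there are $m\ge1$ and $\eta\in(0,1]$ such that
$$\max_{k<m}|n_{\mathcal L}(q_k)-n_{\mathcal L'}(q_k)|\le\eta\quad\Longrightarrow\quad\operatorname{dist}(\mathcal L,\mathcal L')<r_0. \tag{5}$$

Redefine $q_m=q_{m-1}+2^{-m}t_0e$. Let $e_k$ be the unit vector along $q_{k+1}-q_k$, so that $e_{m-1}=e$. Let $H_{k+1}$ be the hyperplane through $q_{k+1}$ orthogonal to $e_k$.

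The coordinate along $e$ increases strictly on the polygon $q_0\cdots q_m$. We can therefore choose $\rho>0$, much smaller than every edge, such that:

- the $\rho$-neighbourhoods of the edges lie in $B$, and all but the first lie in $\Gamma$;
- the neighbourhoods of non-consecutive edges are disjoint, and all but the last lie behind $H_m$;
- every $n_{\mathcal L}$ in the class varies by less than $\eta/20$ on each ball $B(q_k,\rho)$.

**Step 3: sorting the orbits.** We construct finite sets $Z_k$ of *outlets* near $q_k$, with $Z_0=\{0\}$ and $Z_k\subset H_k$ for $k\ge1$. Each loss that has not been discarded is assigned an outlet $z\in Z_k$. We maintain two properties.

1. The outlet determines $n_{\mathcal L}(q_j)$ to within $\eta/2$ for every $j<k$.
2. For $k\ge1$, the orbit reaches $H_k$ near its outlet. The error can be made uniformly as small as we wish by narrowing the ends of the most recent funnels. This changes neither the outlets nor the assignment.

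Given $Z_k$, the lines $z+\mathbb Re_k$ for $z\in Z_k$ are distinct, because $e_k$ is transverse to $H_k$. Choose $R\le\rho/(4m)$ so small that their $3R$-neighbourhoods are disjoint. Then use property 2 to make the error at most $\eta R/100$.

*Free motion.* Let the orbit continue, with $\varphi=\mathrm{id}$, until it meets the hyperplane
$$H_z=\{\theta:\langle\theta-z,e_k\rangle=R\}.$$
It travels a distance between $R/2$ and $3R/2$, in a direction always within $\eta/20$ of $n_{\mathcal L}(q_k)$. So the meeting point $P$ satisfies $R\le|P-z|\le2R$, and the direction of $P-z$ is within $\eta/4$ of $n_{\mathcal L}(q_k)$. When $k=0$, we take $R$ so small that this motion stays in $\Gamma\cup\{0\}$.

*Collection.* Apply the covering theorem to the law of $P$ in each $H_z$. After discarding probability $\varepsilon/(3m)$ in total, $P$ lies in one of finitely many disjoint closed discs of radius at most $\eta R/8$, each centred at a possible meeting point. The direction from $z$ to the centre of that disc is within $\eta/2$ of $n_{\mathcal L}(q_k)$.

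We use only discs whose threefold dilations lie in $\Gamma$, and whose radii are at most $\delta$ times their distance to $H_{k+1}$. Choose $\lambda\in(0,1]$ so that the discs stay disjoint when dilated by $1+2\lambda$.

*Transport.* Extend each dilated disc to a cylinder in direction $e_k$, ending on $H_{k+1}$. By (4), $|n_{\mathcal L}-e_k|\le3\delta$ on these cylinders. In each one, place a *funnel*: the map of Lemma 2 with parameter $3\delta$, where $h$ decreases linearly from the radius of the disc to a small final value, to be chosen later.

Let $Z_{k+1}$ be the set of endpoints of the axes. Lemma 2 gives property 2. A new outlet determines its disc and the previous outlet, which gives property 1.

*No interference.* Cylinders belonging to the same $z$ are disjoint and begin where its free motion ends. Cylinders and free motions belonging to different $z$ lie within $3R$ of different lines, so they are also disjoint. The distance of the outlets from $q_k$ grows by at most $3R$ per round, so round $k$ takes place within $\rho$ of the edge $[q_k,q_{k+1}]$. This separates non-consecutive rounds. Rounds $k-1$ and $k$ lie on opposite sides of $H_k$.

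After $m$ rounds, property 1 and (5) show that any two losses assigned to the same outlet have $\operatorname{dist}<r_0$.

**Step 4: the channels.** We now treat all classes together. For each final outlet $z$ in use, choose one loss $\mathcal L_z$ assigned to it and consider the curve $z+\gamma_{\mathcal L_z}$.

The straight pieces, with $t\le r$, are pairwise disjoint. Within a class they are parallel and start at distinct points of $H_m$, and different classes lie in different cones.

Keeping these pieces fixed, perturb the curves in $C^1$, by much less than $r_0$, so that they become smooth and pairwise disjoint. To do so, first smooth them. Then add to each a small generic vector multiplied by a smooth function that is zero for $t\le r$ and positive for $t>r$. An intersection of two curves imposes $D\ge3$ equations on two time parameters, so by Sard's theorem almost every choice of vectors avoids it.

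Let $c_z$ denote the resulting curves. For $r_0$ small, uniform continuity on $\mathcal K$ gives
$$\langle c_z',n_{\mathcal L_z}\rangle>\sqrt{s_1}\,|c_z'|,\qquad|n_{\mathcal L}-n_{\mathcal L_z}|\le\delta\quad\text{along }c_z$$
for every $\mathcal L$ assigned to $z$. In particular $\mathcal L_z$ decreases strictly along $c_z$, so the curve is embedded. Reparametrize it by arc length.

The straight piece of $c_z$ lies in its own cone, beyond $H_m$. By (4), the rest lies outside $\overline B$. Thin tubes around the $c_z$ are thus disjoint from each other and, apart from their entrance discs, from all funnels and orbit pieces of Step 3.

Let $\nu=n_{\mathcal L_z}$ along $c_z$, except on two short end intervals, where we turn $\nu$ along the shorter great-circle arc until it equals $c_z'$. Take the first interval inside $B$. Then $\langle c_z',\nu\rangle\ge\sqrt{s_1}$ everywhere. Except on the last interval, $|n_{\mathcal L}-\nu|\le4\delta$ for every $\mathcal L$ assigned to $z$.

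Let $\Phi_z$ be the map of Lemma 3. On $c_z$, outside the last interval, normalizing the vector $D\Phi_z^\top n_{\mathcal L}$ gives
$$|n_{\mathcal L\circ\Phi_z}-c_z'|\le\frac{2\sqrt2\cdot4\delta}{\sqrt{s_1}}<\frac{12\delta}{\sqrt{s_1}} .$$
By compactness of $\mathcal K$, the bound $\delta'$ holds on a thinner tube, for all these losses at once. Apply Lemma 2 there, with parameter $\delta'$, $\lambda=1$ and a small constant $h$, to obtain $\Psi_z$. Finally, narrow the last funnels so that they deliver their orbits into the entrance discs of these grooves.

Define $\varphi$ to be the funnel map in each cylinder, $\Phi_z\circ\Psi_z$ in each channel, and the identity elsewhere. It has speed $s$ by the choice of $\delta$.

The discarded losses have total probability at most $\varepsilon$. For every other loss, the orbit stays in $B$ until it enters its channel. By Lemma 2, applied to $\mathcal L\circ\Phi_z$, it then follows $c_z$ monotonically up to the short last interval. This takes finite time because the gradient does not vanish along the way. Taking $r$, $r_0$, the tubes and the last intervals small makes the total error at most $\varepsilon$. ∎

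### B.2 Proof of Theorem 1 and Corollary 1

**Lower bound.** Put $r=X\beta-y$. Since $|\nabla\mathcal L|\ge\sigma|r|$, Lemma 1 applies with $V\le-\sigma^{-1}\frac{d}{dt}|r|$. Integrating,
$$|\Pi\beta_t|\le\frac{\tau|y|}{\sigma},\qquad\int_t^\infty|\dot\beta|\le\frac{|r_t|}{\sigma\sqrt s}. \tag{6}$$
Every estimator $\hat\beta$ satisfies
$$\mathbb E|\hat\beta-\beta^*|^2\ge\mathrm{MMSE}+\mathbb E|\Pi\hat\beta-\mu|^2, \tag{7}$$
with equality if $X\hat\beta=y$. Together these prove (a) for trajectories.

For a discrete step with $XX^\top=I$, write $\Delta=-g+\xi$, so that $|\xi|^2\le(1-s)|r|^2$. By Cauchy–Schwarz,
$$|\Pi\xi|+\tau|X\xi|\le\sqrt{1+\tau^2}\,|\xi|\le\tau|r| .$$
The new residual is $r'=(1-\eta)r+\eta X\xi$. Hence
$$\eta|\Pi\Delta|\le\tau\eta\,(|r|-|X\xi|)\le\tau(|r|-|r'|),$$
and the sum over steps telescopes.

**Upper bound.** If $y=0$, the flow stays at $0$, in agreement with the formula. So condition on $y\ne0$.

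Let $v:[0,T)\to\mathbb R^D$ be the NGF orbit from $0$, parametrized by arc length. It lies in the row space of $X$ and tends to $X^+y$, so $|X^+y|\le T<\infty$. Fix $0<\tau'<\tau$ and put
$$\gamma(t)=v(t)+t\,\min\Big\{\tau',\frac{|\mu|}{T}\Big\}\frac{\mu}{|\mu|},$$
omitting the last term if $\mu=0$. Since $n_{\mathcal L}(\gamma(t))=v'(t)$ is orthogonal to $\mu$, this curve satisfies (3). Its endpoint $\gamma_\infty$ interpolates the data, and
$$|\Pi\gamma_\infty-\mu|\le\big(|\mu|-\tau'|X^+y|\big)_+ .$$
For $0<\varepsilon<1$, cut the curve where $|r|=\varepsilon|y|$ and rescale its parameter to $[0,1]$.

We check that this is a descent rule. Let $f$ and $\tilde f$ be the gradients of two equivalent losses. Their components are affine functions with $f_i\tilde f_j=f_j\tilde f_i$ identically. Since $N\ge2$, two components, say $f_1$ and $f_2$, have independent linear parts. So $f_1$ divides $\tilde f_1$, and it follows that $\tilde f$ is a positive constant multiple of $f$. The two losses thus have the same orbit $v$, the same cut point and the same solution set.

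Moreover, $\mu$ has a version that is a Borel function of the solution set. Indeed, that set records the row space of $X$ and the projection of $\beta^*$ onto it, and $X$ is independent of $\beta^*$.

Apply Theorem 3 with accuracy $\varepsilon$. The kernel of $\varphi$ is uniformly positive definite, so the loss tends to zero. By (6), $\beta_t$ converges to an interpolant $\beta_\infty$.

With probability at least $1-\varepsilon$, the trajectory comes within $\varepsilon$ of the cut point. By (6), its remaining length and that of $\gamma$ are then at most $\varepsilon(|y|+\|X\|)/(\sigma\sqrt s)$. So $\beta_\infty\to\gamma_\infty$ in probability as $\varepsilon\to0$. Since $|\beta_\infty|\le|y|/(\sigma\sqrt s)$ always, the convergence also holds in $L^2$. Use equality in (7) and let $\tau'\uparrow\tau$. ∎

**Corollary 1.** Put $\xi=\beta^*-\beta_0$. The budget bound, started from $\beta_0$, gives
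$$|\Pi\xi|\le|\beta_t-\beta^*|+\tau|X\xi| .$$
Take $L^2$ norms, using $\mathbb E|X\xi|^2=p\,\mathbb E|\xi|^2$ and $\mathbb E|\Pi\xi|^2=(1-p)\,\mathbb E|\xi|^2$. This proves (a).

For (b), Candès and Recht (2009, Theorem 1.1) show that such a $d\times d$ matrix of fixed rank is recovered exactly from $Cd^{5/4}\log d$ random entries, with probability tending to one. Hence $\mathrm{MMSE}\to0$. Given $\beta^*$, the variable $|y|^2$ has mean $p$ and variance at most $\|\beta^*\|_\infty^2$, which tends to zero in probability. So $|y|\to\sqrt p$ and $|\mu|\to\sqrt{1-p}$ in probability, and Theorem 1(b) applies. ∎

### B.3 Proof of Theorem 2

The function $\ell$ is convex and decreasing, and $\ell'^2=4(e^\ell-1)$. Define $m_t\in[0,\pi/4)$ by $\mathcal L(w_t)=N\ell(m_t)$, where $\mathcal L$ is the sum of the training losses. By Jensen's inequality,
$$|\nabla\mathcal L|^2\ge4N\big(e^{\mathcal L/N}-1\big)=N\ell'(m)^2 .$$
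Hence $V\le\sqrt N\,\dot m$. If $\Pi$ projects onto the unlabelled coordinates, Lemma 1 gives
$$|\Pi\dot w|\le\tau\sqrt N\,\dot m. \tag{8}$$
By Cauchy–Schwarz, the average of $y_xw_x$ over unlabelled inputs is at most $\frac\pi4\tau\sqrt{N/(D-N)}$. It is also less than $\pi/4$. A second application of Jensen's inequality proves (a).

For (b), let $\hat y$ be the reconstructed labels and fix $0<\chi'<\chi$. Define $\bar w_x=\frac\pi4y_x$ on labelled inputs and $\bar w_x=\frac\pi4\chi'\hat y_x$ on the others. Take $\gamma(t)=(1-\varepsilon')t\,\bar w$.

Along this segment $n_{\mathcal L}$ is constant, and the tangent of its angle with $\gamma'$ is $\chi'\sqrt{(1-p)/p}<\tau$. So (3) holds. The vector $n_{\mathcal L}(0)$ determines the training set, so this is a descent rule.

Apply Theorem 3 with accuracy $\varepsilon'$. On the event of success, $|w_{t_*}-\bar w|$ and $\pi/4-m_{t_*}$ tend to zero uniformly as $\varepsilon'\to0$. By (8), so does all later motion of the unlabelled coordinates. When $\hat y=y$, the test loss at all times $t\ge t_*$ therefore tends to $\ell(\pi\chi'/4)$. Let $\chi'\uparrow\chi$. ∎

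### B.4 Proof of Proposition 1

Constants below depend only on $k$. Put $\Lambda=\log(1/a)$. EGF conserves $u_j^2-v_j^2=2a$, so
$$K=2\operatorname{diag}\Big(\sqrt{a^2+\beta_j^2}\Big).$$
Let $Q(\beta)=\sum_j\int_0^{\beta_j}\operatorname{arcsinh}(b/a)\,db$. Then $\frac d{dt}\nabla Q(\beta_t)=-2\nabla\mathcal L$. The Bregman divergence
$$Q(\beta^*)-Q(\beta_t)-\langle\nabla Q(\beta_t),\beta^*-\beta_t\rangle$$
has derivative $-4\mathcal L$, so it is at most $Q(\beta^*)=O(\Lambda)$.

Its $j$-th term is nonnegative and is at least $|\beta_j|-a-\operatorname{arcsinh}(|\beta_j|/a)$. Hence $\|\beta_t\|_\infty=O(\Lambda)$, and $K$ has condition number $O(\Lambda/a)$. This gives the stated speed.

By (6) and $K\succeq2aI$, the flow converges to an interpolant. Since $\nabla Q(\beta_\infty)$ lies in the row space of $X$, this interpolant minimizes $Q$, and so $Q(\beta_\infty)=O(\Lambda)$.

Write $\beta_\infty=b'+b''$, where $b''$ contains the entries of size at most $a$. Each term of $Q$ is at least a constant times $\min(\beta_j^2/a,|\beta_j|)$. Therefore
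$$\|b'\|_1=O(\Lambda),\qquad|b''|^2=O(a\Lambda).$$

Outside an event of probability $O(e^{-cN})$, we have $\|X\|\le3\sqrt D$ and, by Theorem 1 of Raskutti et al. (2010),
$$\frac{|Xz|}{\sqrt N}\ge\frac{|z|}4-9\sqrt{\frac{\log D}N}\,\|z\|_1\quad\text{for all }z.$$
Take $z=b'-\beta^*$, for which $Xz=-Xb''$. Then
$$|\beta_\infty-\beta^*|^2=O\!\Big(\frac{a\Lambda D+\Lambda^2\log D}{N}\Big).$$
Substituting $a=Cs\Lambda$ and using $\Lambda\le\log(1/s)$ completes the proof. ∎
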